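# Exact feasibility conditions for data-driven stabilization of strict-feedback polynomial systems using density functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density functions turn almost global stabilization from noisy data into a sum of squares (SOS) program, once a denominator for the density has been fixed. This paper studies whether a suitable denominator exists and how to choose it. We consider single-input strict-feedback systems whose gain signs are determined by the data. The monomials allowed in each row are assumed to include the linear ones and to be closed under taking divisors. If every monomial $x^\nu$ allowed in the drift of row $i$ satisfies $\sum_j(j-1)\nu_j<i$, then the SOS program is feasible with an explicit denominator. This condition is also necessary for the existence of any rational density and controller, however small the noise bound, provided that the true system is in controller normal form, the noise bound is not attained, and the coefficients outside the first row are unknown. Under the same provisos, densities with power-law decay exist exactly when the links of the integrator chain are vertices of a Newton polyhedron. The two conditions agree up to dimension three and differ in dimension four. In all these cases the data are informative for stabilization, so the obstruction lies in the density itself.

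## 1 Introduction

Direct data-driven control seeks one controller for all systems compatible with a set of noisy measurements. For linear systems, quadratic stabilization in this sense is characterized by a linear matrix inequality (LMI) [5]. For polynomial systems, sufficient conditions have been derived from Lyapunov functions [6] and from density functions [1, 4]. Densities are attractive because the joint search for a density and a controller is convex [2, 3].

Huang, Camlibel, Carloni and van Waarde [1] search for a density $a/b^\alpha$ and a controller $c/a$. Their SOS program accommodates known system coefficients, and its size does not depend on the number of samples. The polynomial $b$ must be supplied by the user, which they identify as a drawback. When the program is infeasible, one cannot tell whether to raise the degrees, change $b$, collect better data, or abandon the method.

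We study this question for strict-feedback systems, the form of all three examples in [1]. We assume that the dictionary of each row contains the linear monomials and is closed under taking divisors, and that the data determine the signs of the gains. The necessity statements also assume that the true system is in normal form, that the noise bound is not attained, and that the coefficients outside the first row are unknown. The paper makes two contributions.

1. We give a condition on the exponents of the dictionary that is necessary and sufficient for a rational density and controller to exist. When it holds, the SOS program of [1] is feasible with an explicit denominator.
2. We give a second, weaker condition that is necessary and sufficient for a density with power-law decay to exist.

These results have the following consequences.

(i) When the first condition holds, the denominator need not be guessed. It is a quadratic form obtained from an LMI, plus a sum of even powers determined by the dictionary.

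(ii) When the second condition fails, no denominator works, however small the noise bound. This already happens for a double integrator with a full quadratic dictionary, although the same system poses no difficulty when it is known exactly.

(iii) A variant of the argument shows that the density program for the DC motor in [1, Ex. 3] has no exact solution when the noise bound is not attained.

Section 2 formulates the problem and Section 3 relates it to earlier work. Section 4 states the results, and Section 5 gives examples. The proofs are collected in Section 6, and Section 7 concludes.

## 2 Notation and problem formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the standard basis vectors, $\partial_i=\partial/\partial x_i$ and $t_+=\max(t,0)$. The indicator function of a set $Q$ is $1_Q$, and $Q^\eta$ is its closed $\eta$-neighbourhood in the maximum norm. A polynomial matrix is SOS if it equals $H^\top H$ for some polynomial matrix $H$. The notation $X\succeq Y$ means that $X-Y$ is SOS, whereas $>$ and $\geq$ refer to pointwise definiteness. The letter $C$ denotes a positive constant that may change from line to line.

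### 2.2 Problem formulation

Let $n\geq2$ and consider the system

$$\dot x_i=g_ix_{i+1}+\sum_{h\in\mathcal A_i}\theta_{i,h}\,h(x),\qquad i=1,\dots,n,\tag{1}$$

where $x_{n+1}=u$ is a scalar input. The dictionary $\mathcal A_i$ is a finite set of nonconstant monomials in $x_1,\dots,x_i$. It contains $x_1,\dots,x_i$ and every nonconstant divisor of each of its elements. Let $F$ be the vector of all these monomials, and let $d$ be their largest degree.

A *term* is a pair $(i,h)$ with $h\in\mathcal A_i$ or $h=x_{i+1}$. We call $(k,x_{k+1})$, $k<n$, the $k$th *link*, and $(n,u)$ the *input term*. The coefficients of all terms, including the gains $g_i$, form a vector $\theta$, and the right-hand side of (1) is denoted by $f_\theta(x,u)$.

As in [1], samples of $x$, $u$ and $\dot x$ are collected from a true system $\theta^*$ subject to additive noise with a known energy bound. Some coefficients may be known in advance. Under the rank condition [1, Assumption 1], the compatible systems form a possibly degenerate ellipsoid

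$$\Sigma=\{\hat\theta+Ew\mid\|w\|\le1\}.$$

The following assumption is in force throughout.

**Assumption 1.** All gains $g_i$ are positive on $\Sigma$.

If no gain vanishes on $\Sigma$, this can be arranged by changing signs of variables. The next assumption is used only for necessity.

**Assumption 2.** The true system is in normal form, that is, $\theta^*_{i,h}=0$ for all $i<n$ and $h\in\mathcal A_i$. The energy of the actual noise is strictly below the bound, and no coefficient of a term in rows $2,\dots,n$ is known in advance.

Under Assumption 2, every sufficiently small change of the coefficients of $\theta^*$ in rows $2,\dots,n$ stays in $\Sigma$. The last row of the true system is arbitrary.

**Definition 1.** A *certificate* consists of a positive function $\rho\in C^1(\mathbb R^n\setminus\{0\})$ and a controller $K\in C^1(\mathbb R^n)$ with $K(0)=0$, such that $\rho(\|F\|+|K|)/\|x\|$ is integrable on $\{\|x\|\geq1\}$ and

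$$\nabla\cdot\big(\rho(x)f_\theta(x,K(x))\big)>0\qquad\text{for all }x\neq0,\ \theta\in\Sigma.$$

It is *rational* if $\rho$ and $K$ are rational. It is *tame* if, for some $s,\varepsilon>0$, on $\{\|x\|\geq1\}$ we have $\rho\geq\varepsilon\|x\|^{-s}$ and $\|x\|^{\varepsilon-1}\rho(\|F\|+|K|)$ is integrable.

By Rantzer's theorem [2], a certificate guarantees that almost all closed-loop trajectories of every system in $\Sigma$ converge to zero.

For a pair of functions $\zeta=(\rho,m)$, let $D\zeta$ be the vector indexed by the terms, with entry $\partial_nm$ at the input term and entry $\partial_i(\rho h)$ at every other term $(i,h)$. Put $L_\theta\zeta=\theta^\top D\zeta$. If $m=\rho K$, then $L_\theta\zeta$ is the divergence in Definition 1. Define the linear map

$$\mathcal M(U)=\begin{bmatrix}\hat\theta^\top U&U^\top E\\E^\top U&(\hat\theta^\top U)I\end{bmatrix}.$$

By a Schur complement argument (see also [1, Thm. 8]),

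$$\mathcal M(U)>0\iff\theta^\top U>0\ \text{ for all }\theta\in\Sigma.\tag{2}$$

Fix a positive definite polynomial $b$ and an exponent $\alpha>0$. Up to a constant congruence, the design conditions of [1, Thm. 2] are the following.

**Program $\mathsf P(b,\alpha)$.** Find polynomials $a$ and $c$, a positive definite polynomial $\beta$ and a number $\epsilon>0$ such that $c(0)=0$ and, with $\zeta=(a,c)/b^\alpha$,

$$a\succeq\epsilon,\qquad\mathcal M(b^{\alpha+1}D\zeta)\succeq\beta\,e_1e_1^\top,\tag{3}$$

and such that $\rho=a/b^\alpha$ and $K=c/a$ satisfy the integrability condition of Definition 1.

Every solution gives a certificate, which is rational if $\alpha$ is an integer.

**Problem 1 (Feasibility).** Determine when $\mathsf P(b,\alpha)$ is feasible for some $b$ and $\alpha$.

**Problem 2 (Choice of denominator).** In that case, find such a $b$.

## 3 Connection to previous work

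The converse theorem in [7] produces a density for a single stable system, without any algebraic structure. Korda, Henrion and Jones [8] prove convergence of a design based on polynomial densities on compact sets. The questions above concern the behaviour of a common density at infinity, which these results do not address.

Ahmadi and El Khadir [9] show that a power of $\|x\|$ suffices as the denominator of a Lyapunov function for a stable homogeneous vector field. Particular stable vector fields without polynomial or rational Lyapunov functions are given in [9, 10, 11]. Our situation differs from these counterexamples in two respects.

1. The controller is free, so a negative result has to exclude all controllers. Moreover, a polynomial controller with a common polynomial Lyapunov function always exists (Proposition 1).
2. The obstruction is caused by uncertainty. If a system in normal form is known exactly, one can cancel its nonlinearity and use a negative power of a quadratic form as a density, as in [1, Ex. 1].

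Several established ideas enter the proofs. Proposition 1 is robust backstepping [12]. Choosing weights for which an integrator chain dominates is the idea of homogeneous approximation [13]. Adding densities to combine controllers goes back to [14], and our ordering of local pieces resembles patchy feedback [15]. Multiplying by powers of a fixed polynomial to obtain an SOS representation follows the approach of [17]. Lemma 6(i) is an elementary relative of Newman's lower bound for rational approximation of $|x|$ [19].

## 4 Methodology

Section 4.1 shows that stabilization itself is always possible. Section 4.2 treats rational certificates, and Section 4.3 treats tame ones.

### 4.1 Informativity and the linear part

Given a matrix $P>0$ and a row vector $K_0$, define the vector $U_2$ of quadratic forms by

$$\theta^\top U_2(x)=-2x^\top Pf^{\rm lin}_\theta(x,K_0x),$$

where $f^{\rm lin}_\theta$ is the linear part of $f_\theta$. Consider the condition

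$$\mathcal M(U_2(x))\succeq\epsilon\|x\|^2I\quad\text{for some }\epsilon>0.\tag{4}$$

After the substitution $x=P^{-1}y$, this is an LMI problem in $P^{-1}$ and $K_0P^{-1}$.

**Proposition 1.** *Under Assumption 1, there are a polynomial $K$ with $K(0)=0$ and a positive definite, radially unbounded polynomial $V$ such that $\dot V\le-V$ in closed loop for all $\theta\in\Sigma$. Thus the data are informative for stabilization in the sense of [1, Def. 1]. Moreover, a certificate exists and (4) has a solution.*

The proof is given in Section 6.1. The density constructed there decays faster than any power of $\|x\|$.

### 4.2 Rational certificates

Define the *order* of a monomial by

$$o(x^\nu)=\sum_j(j-1)\nu_j.$$

In a chain of integrators, this is the total number of time derivatives of $x_1$ that occur in $x^\nu$. The relevant condition is

$$o(h)<i\qquad\text{for all }i\text{ and all }h\in\mathcal A_i.\tag{O}$$

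To describe the denominator, choose an even integer $\kappa\geq d$ such that the odd numbers

$$r_j=1+(j-1)\kappa,\qquad j=1,\dots,n,\tag{5}$$

are pairwise coprime. Any multiple of $n!$ that is at least $d$ will do. Let $p>r_n$ be an odd common multiple of the $r_j$, let $(P,K_0)$ solve (4), and put

$$b(x)=x^\top Px+\sum_{j=1}^nx_j^{2p/r_j}.\tag{6}$$

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If (O) holds, then $\mathsf P(b,\alpha)$ is feasible with $b$ as in (6) and $\beta=\|x\|^2$, for every sufficiently large integer $\alpha$.*

*(b) If (O) fails and Assumption 2 holds, then no rational certificate exists. In particular, $\mathsf P(b,\alpha)$ is infeasible for every $b$ and every integer $\alpha$.*

The two parts are proved in Sections 6.7 and 6.4, respectively.

**Remark 1.** Part (a) concerns the SOS constraint itself, not only the inequality that it relaxes. It gives no bound on $\alpha$ or on the degrees of $a$ and $c$. As in [1, Thm. 2], the resulting guarantee holds for almost all initial states.

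### 4.3 Tame certificates

For weights $r\in\mathbb R^n$, the *degree* of a term $(i,x^\nu)$ other than the input term is $r^\top\nu-r_i$. Consider the following condition.

**(V)** For every $k<n$, there are positive weights for which the $k$th link has a strictly larger degree than every other non-input term.

Equivalently, each $e_{k+1}-e_k$ is a vertex of the Newton polyhedron $\operatorname{conv}\{\nu-e_i\}-\mathbb R^n_+$, where the convex hull is taken over the non-input terms. This can be checked by $n-1$ linear programs.

Condition (O) implies (V). Indeed, under (O) the weights (5) give every link degree $\kappa$ and every other non-input term degree at most $d-1<\kappa$. Adding a small constant to $r_{k+1},\dots,r_n$ then singles out the $k$th link.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) If (V) holds, then a tame certificate exists.*

*(b) If (V) fails and Assumption 2 holds, then no tame certificate exists. In particular, $\mathsf P(b,\alpha)$ is infeasible for every $b$ and every real $\alpha>0$.*

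The two parts are proved in Sections 6.6 and 6.3, respectively. Example 1 below shows that (O) and (V) coincide for $n\le3$, which gives the following corollary.

**Corollary 4.** *Let $n\le3$, and let Assumptions 1 and 2 hold. Then $\mathsf P(b,\alpha)$ is feasible for some $b$ and some real $\alpha>0$ if and only if (O) holds.*

**Remark 2.** The necessity proofs use only a neighbourhood of $\theta^*$. They therefore apply to other uncertainty sets as well, such as polytopes.

Some assumption on the true system is needed, because its drift may already be strongly stabilizing. Consider $\dot x_1=x_2-x_1-x_1^3$, $\dot x_2=u-x_2-x_2^3$, with cubic dictionaries. Condition (V) fails, but $K=-x_1$ and $\rho=\|x\|^{-2\alpha}$ form a certificate when $\Sigma$ is small and $\alpha$ is large.

## 5 Illustrative examples

**Example 1 (Dimensions two and three).** Condition (O) places no restriction on the first row. It allows the monomials $x_1^j$ and $x_1^jx_2$ in the second row. In the third row it also allows $x_1^jx_2^2$ and $x_1^jx_3$.

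If (O) fails for $n\le3$, closure under divisors gives one of the terms

$$(2,x_2^2),\qquad(3,x_2x_3),\qquad(3,x_3^2),\qquad(3,x_2^3).$$

For positive weights, the first two have degree $r_2>r_2-r_1$, and the third has degree $r_3>r_3-r_2$. The degrees of the fourth term and of the second link have mean $r_2>r_2-r_1$. Hence (V) fails in each case.

For the Van der Pol oscillator, whose nonlinear monomial is $x_1^2x_2$, the denominator $x^\top Px+x_1^{30}+x_2^6$ therefore works. For the Rayleigh oscillator, whose nonlinear monomial is $x_2^3$, no denominator works under Assumption 2. The same holds for a double integrator whenever the dictionary allows $x_2^2$.

**Example 2 (Tame but not rational).** Let $n=4$, and let $x_3^2\in\mathcal A_4$ be the only nonlinear monomial. Its order is $4$, so (O) fails. The weights

$$(1,4,2,2),\qquad(1,1,6,8),\qquad(1,1,1,2)$$

verify (V) for $k=1,2,3$. Under Assumptions 1 and 2, there is a tame certificate but no rational one.

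**Example 3 (DC motor).** The model in [1, Ex. 3] is

$$\dot x_1=x_2,\qquad\dot x_2=\theta_1x_3+\theta_2x_2^3,\qquad\dot x_3=\theta_3x_2+\theta_4x_3+\theta_5u,$$

with five unknown coefficients. Its dictionary is sparser than those of Section 2.2, so we treat it separately in Section 6.3. If the noise energy is strictly below its bound, every certificate satisfies

$$\int_{|x_1|=t}\rho\,|x_2|\,dx_2\,dx_3\le Ce^{-t/C},\qquad t\geq1.\tag{7}$$

No density $a/b^\alpha$ with $a\geq\epsilon$ has this property. For the noise distribution used in [1], the energy is below the bound with probability one. The numerical solution reported there therefore cannot satisfy (3) exactly. This does not determine whether the reported controller stabilizes the motor.

## 6 Proofs

### 6.1 Proof of Proposition 1

Set $z_1=x_1$, $V_i=z_1^2+\dots+z_i^2$ and

$$z_{i+1}=x_{i+1}+k_i(1+V_i)^{N_i}z_i.$$

Define $K$ by $z_{n+1}=0$, and let $V=V_n$. The map $x\mapsto(z_1,\dots,z_n)$ is a polynomial automorphism fixing the origin. Differentiation gives

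$$-\tfrac12\dot V=\sum_{i=1}^n\Big(g_ik_i(1+V_i)^{N_i}z_i^2-z_iq_i\Big),\tag{8}$$

where $q_i$ is a polynomial in $z_1,\dots,z_i$ without constant term. It is linear in $\theta$ and depends only on the parameters $k_j,N_j$ with $j<i$.

Successively choose $N_i$ and $C_i$ such that $q_i^2\le C_iV_i(1+V_i)^{N_i}$ on $\Sigma$, and then $k_i$ such that $g_ik_i\geq1+nC_i/2$. Young's inequality gives $\dot V\le-V$.

The closed-loop divergence is bounded in modulus by a polynomial in $V$. Hence $\rho=V^{-N}\exp(-V^N)$ gives a certificate for large $N$.

For (4), use (8) for the linear parts, with all $N_i=0$ and $V=x^\top Px$. Then

$$\mathcal M(U_2)=\sum_i\Big(k_iz_i^2G_i+z_i\sum_{j\le i}z_jE_{ij}\Big).$$

Here $G_i>0$ by (2) and Assumption 1, and the symmetric matrices $E_{ij}$ depend only on $k_1,\dots,k_{i-1}$. Taking the $k_i$ successively large makes the block Gram matrix of this expression positive definite. This proves (4). ∎

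### 6.2 Flux estimates

We need the following standard consequence of Hironaka's resolution theorem, as formulated in [18].

**(I)** Let $q_1,\dots,q_l$ be nonzero polynomials, and let $Q$ be $\{\|x\|\geq1\}$ or $\{|x_1|\geq1\}$. The set of $s\in\mathbb R^l$ for which $\int_Q\prod_j|q_j|^{s_j}$ is finite is open.

Indeed, after compactification and resolution there are finitely many charts in which $Q$ is a union of orthants and the integrand is a unit times a product of powers of coordinates. The exponents are affine in $s$, so integrability amounts to finitely many strict inequalities.

It follows that every solution of $\mathsf P(b,\alpha)$ is tame, the lower bound being supplied by $a\geq\epsilon$. Every rational certificate is also tame, the lower bound being supplied by the Łojasiewicz inequality.

Now let Assumption 2 hold, and let $(\rho,K)$ be a certificate. Let $\mathcal T$ consist of the first link and all terms of rows $2,\dots,n$, where $h=K$ for the input term. Define

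$$X=\rho f_{\theta^*}(x,K),\qquad S=\sum_{(i,h)\in\mathcal T}|\partial_i(\rho h)|.$$

For $k<n$ and $t\geq1$, put

$$\Phi_k(t)=\int_{|x_k|\geq t}S,\qquad J_k(t)=\int_{|x_k|=t}\rho\,|x_{k+1}|.$$

An *$i$-line* is a line parallel to the $x_i$-axis.

**Lemma 5.** *The following statements hold.*

*(i) We have $S/C\le\nabla\cdot X\le CS$, and $S$ is integrable on $\{\|x\|\geq1\}$. If the certificate is tame, so is $\|x\|^\varepsilon S$.*

*(ii) For $(i,h)\in\mathcal T$, the function $\rho h$ tends to zero at both ends of almost every $i$-line. At each point of such a line, $|\rho h|$ is at most the integral of $S$ over either half-line starting there.*

*(iii) We have $J_k\le\Phi_k\le CJ_k$.*

**Proof.** At a given point, change each coefficient in rows $2,\dots,n$ by a fixed small $\delta$, with the sign that decreases the divergence. This gives

$$\nabla\cdot X\geq\delta\sum_{(i,h):\,i\geq2}|\partial_i(\rho h)|.$$

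The quantity $g_1\partial_1(\rho x_2)$ is the difference between $\nabla\cdot X$ and a linear combination of these derivatives. Its modulus is therefore also at most $C\,\nabla\cdot X$. This proves the two-sided bound.

Next, integrate $\nabla\cdot X$ by parts against $\|x\|^\varepsilon$, cut off near the origin and at radius $R$. Use $\varepsilon=0$ for a general certificate. The gradient of this test function is at most $C\|x\|^{\varepsilon-1}$, uniformly in $R$. Letting $R\to\infty$ proves (i).

On almost every $i$-line, both $\partial_i(\rho h)$ and $\rho h/\|x\|$ are integrable. Thus $\rho h$ has limits at both ends, and these limits vanish. This proves (ii).

Applying (ii) to the $k$th link gives $J_k\le\Phi_k$. Finally, integrate $\nabla\cdot X$ over $\{|x_k|\geq t\}$. By Fubini's theorem and (ii), only $\partial_kX_k$ contributes. Since $X_k=g_k\rho x_{k+1}$, the result is at most $CJ_k(t)$. ∎

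### 6.3 Proofs of Theorem 3(b) and of (7)

Suppose that a tame certificate exists and that (V) fails for the $k$th link. Consider nonnegative weights with $r_1=\dots=r_k=0<r_{k+1}$. Some non-input term in a row $i>k$ must have degree at least $r_{k+1}$. Otherwise, a small perturbation to positive weights would verify (V) for this link.

Write $\langle y\rangle=\max(1,|y|)$. At a point with $|x_{k+1}|>1$, take $r_j=\log\langle x_j\rangle$ for $j>k$. We obtain a term $(i,x^\nu)$ with $i>k$ and

$$|x_{k+1}|\le\langle x_i\rangle^{-1}\prod_{j>k}\langle x_j\rangle^{\nu_j}.$$

The product is either $1$ or the modulus of a nonconstant divisor of $x^\nu$. Such divisors, as well as $x_k$, define terms of row $i$. Consequently,

$$|x_{k+1}|\le\sum_{(i,h):\,i>k}\frac{|h|}{\langle x_i\rangle}\qquad\text{whenever }|x_k|\geq1.\tag{9}$$

For $|x_{k+1}|\le1$, this inequality follows from the term $(k+1,x_k)$ alone.

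Multiply (9) by $\rho$ and integrate over the part of $\{|x_k|=t\}$ where all other coordinates are at most $R\geq1$ in modulus. Integrating each summand along $i$-lines and using Lemma 5(ii) bounds the result by $C(1+\log R)(-\Phi_k'(t))$, for almost every $t$.

By Lemma 5(i) and (ii), the rest of $J_k(t)$ is at most $\int_{\|x\|\geq R}S\le CR^{-\varepsilon}$. Tameness gives $J_k(t)\geq t^{-s}/C$, so this remainder is at most $J_k(t)/2$ when $R=t^{(s+1)/\varepsilon}$ and $t$ is large. Therefore

$$\Phi_k(t)\le-C\log t\;\Phi_k'(t)$$

for almost all large $t$. It follows that $\Phi_k$ decays faster than any power of $t$, contradicting $\Phi_k\geq J_k\geq t^{-s}/C$. ∎

We now prove (7). For $k=1$, the proof of Lemma 5 uses neither the closure properties of the dictionary nor the form of rows $2,\dots,n$. It therefore applies to Example 3. In place of (9), use

$$|x_2|\le|x_2|^3\,x_2^{-2}1_{\{|x_2|\geq1\}}+|x_3|1_{\{|x_2|\le1\}}+|x_2|1_{\{|x_3|\le1\}}.$$

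Multiply by $\rho$, and integrate the first two summands along $2$-lines and the third along $3$-lines. This gives $J_1\le-C\Phi_1'$ almost everywhere. Lemma 5(iii) then yields (7). ∎

### 6.4 Proof of Theorem 2(b)

Rationality enters through two facts about functions of one variable.

**Lemma 6.** *Fix a degree bound. The following hold for all real rational functions $q$ that satisfy this bound and are bounded on $\mathbb R$.*

*(i) We have*

$$\int_0^\infty|q(y)-q(-y)|\,\frac{dy}y\le C\sup|q|.$$

*(ii) For every $\eta>0$ there is a constant $C_\eta$ such that, for every interval $I=[t,2t]$ with $t>0$,*

$$\int_{-I}|q|\,\frac{dy}{|y|}\le\eta\sup_{I\cup-I}|q|+C_\eta\int_I|q|\,\frac{dy}{|y|}.$$

**Proof.** (i) Suppose that the odd function $v(y)=q(y)-q(-y)$ is nonzero. For every nonzero complex zero or pole $z$ of $v$, remove the interval $[|z|/2,2|z|]$ from $(0,\infty)$. The removed set has bounded measure with respect to $dy/y$, and a bounded number of intervals remain.

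On each remaining interval, $|v|$ is within a bounded factor of a multiple of $y^l$. The integer $l$ is odd, because $v$ has odd order at the origin and its other zeros and poles occur in pairs $\pm z$. In particular $l\neq0$, so the integral over the interval is at most $C\sup|v|$.

(ii) By scaling, take $t=1$. If the claim fails, there are functions $q_l$ with $|q_l|\le1$ on $I\cup-I$ whose integrals over $I$ tend to zero, while those over $-I$ are at least $\eta$.

Normalize the coefficient vectors of their denominators. Their numerators are then bounded, so a subsequence converges, outside finitely many points, to a rational function. By dominated convergence, the limit vanishes almost everywhere on $I$, and hence identically. Dominated convergence on $-I$ gives a contradiction. ∎

Suppose now that a rational certificate exists although (O) fails. The certificate is tame, so Theorem 3(b) and Example 1 allow us to assume $n\geq3$. Put

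$$\lambda_j=|x_{j+1}/x_j|,\qquad j<n.$$

We show that most of the flux at large $|x_1|$ passes through the region where all $\lambda_j$ are comparable. In that region, a monomial violating (O) produces a contradiction.

**Step 1: a family of measures.** Let

$$w=|x_1|^\gamma1_{\{|x_1|\geq1\}},\qquad Z(\gamma)=\int wS.$$

The function $S$ is comparable to the rational function $\nabla\cdot X$. By (I) and the bound $\Phi_1(t)\geq t^{-s}/C$, the integral $Z$ is finite exactly on an interval $(-\infty,\gamma^*)$ with $0<\gamma^*<\infty$. By monotone convergence, $Z(\gamma)\to\infty$ as $\gamma\uparrow\gamma^*$.

From now on, $\gamma$ is close to $\gamma^*$, and all constants are independent of $\gamma$. Define

$$\mu_\gamma(Q)=\frac1{Z(\gamma)}\int_Qw\rho\lambda_1.$$

Its total mass is $Z^{-1}\int_1^\infty t^{\gamma-1}J_1(t)\,dt$. Since

$$\int_1^\infty t^{\gamma-1}\Phi_1(t)\,dt=\frac{Z-\Phi_1(1)}\gamma,$$

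Lemma 5(iii) shows that this mass lies between two positive constants. Moreover, $\mu_\gamma\{|x_1|\le T\}\to0$ for each fixed $T$.

For a term $(i,h)$ with $i\geq2$ and a measurable function $\omega\geq0$, Lemma 5(ii) gives

$$\int w\rho\,\frac{|h|}{|x_i|}\,\omega\le Z(\gamma)\sup_{i\text{-lines}}\int\omega\,\frac{dx_i}{|x_i|}.\tag{10}$$

Apply this to the $j$th link, $1<j<n$, with $\omega=\lambda_1/\lambda_j$ restricted to $\{\lambda_j\geq A\lambda_1\}$. Along a $j$-line, this ratio is proportional to $|x_j|$ or to $x_j^2$. Apply (10) also to $(2,x_1)$, with $\omega=\lambda_1^2$ restricted to $\{\lambda_1\le1/A\}$. We obtain

$$\mu_\gamma\{\lambda_j\geq A\lambda_1\}\le2/A,\qquad\mu_\gamma\{\lambda_1\le1/A\}\le1/A^2.\tag{11}$$

**Step 2: a slow link in two orthants.** Fix $1<k<n$, and let $\Omega$ be the set where $x_1,\dots,x_k$ have the same sign. We claim that, for $B>1$,

$$\mu_\gamma\big(\Omega\cap\{\lambda_k\le\lambda_1/B\}\big)\le C/\log B.\tag{12}$$

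Define

$$\chi=\min\left\{1,\frac{(\log(\lambda_1/\lambda_k))_+}{\log B}\right\},\qquad\phi=(|x_1|^\gamma-1)_+\,1_\Omega\,\chi.$$

Since $\lambda_1/\lambda_k=|x_2x_k/(x_1x_{k+1})|$, we have $|x_j\partial_j\chi|\le2/\log B$ almost everywhere. Also $0\le\phi\le w$. Thus

$$0\le\int\phi\,\nabla\cdot X=\sum_j\int\phi\,\partial_jX_j,$$

and all these integrals converge absolutely. We integrate the $j$th summand by parts along $j$-lines, using Lemma 5(ii).

- For $j=1$, we have $x_2/x_1>0$ on $\Omega$. The summand is at most $-g_1\gamma Z\int_\Omega\chi\,d\mu_\gamma+CZ/\log B$.
- For $1<j<k$, consider a line meeting the positive part of $\Omega$. On it, $\phi$ is nondecreasing and $X_j\geq0$. On a line meeting the negative part, both signs are reversed. The summand is therefore nonpositive.
- For $j=k$, the function $\phi$ vanishes near $x_k=0$ on almost every line. Its derivative is supported where $\lambda_k\le\lambda_1$. The summand is at most $CZ/\log B$.
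- For $j=k+1$, the function $\phi$ is even along each line, so only the odd part of $X_{k+1}$ contributes. By Lemmas 6(i) and 5(ii), the summand is at most $CZ/\log B$.
- For $j>k+1$, the function $\phi$ is constant along each line, and the summand vanishes.

Adding these estimates proves (12).

**Step 3: the other orthants.** We show by induction on $k=2,\dots,n-1$ that

$$\mu_\gamma\{\lambda_k\le\lambda_1/B\}\to0\quad\text{as }B\to\infty,\text{ uniformly in }\gamma.\tag{13}$$

Round each $|x_j|$ down to a power $\bar x_j$ of two, and put $\bar\lambda_j=\bar x_{j+1}/\bar x_j$. For fixed $A$, define

$$Q_0=\{A^{-1}\le\bar\lambda_j/\bar\lambda_1\le A\text{ for }1<j<k,\ \ \bar\lambda_k\le\bar\lambda_1/B\}.$$

By (11) and the induction hypothesis, it suffices to show that $\mu_\gamma(Q_0)\to0$ uniformly. Let $Q_j$ be the part of $Q_0$ where $x_1,\dots,x_j$ have the sign of $x_k$.

Fix $1\le j<k$. A $j$-line meets $Q_{j-1}\cap\{|x_1|\geq1\}$ in pairs $\pm I$ of dyadic intervals, and $Q_j$ contains one interval of each pair. On these intervals, $w\rho\lambda_1$ is comparable to $\bar x_1^\gamma\rho|x_{j+1}|/|x_j|$, with constants depending on $A$. Furthermore,

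$$\sum_I\bar x_1^\gamma\sup_{I\cup-I}\rho|x_{j+1}|\le C_A\int wS\,dx_j.$$

For $j\geq2$, this follows from Lemma 5(ii), because the constraint on $\bar\lambda_j/\bar\lambda_1$ bounds the number of pairs. For $j=1$, the left-hand side is at most $\sum_{l\geq0}2^{l\gamma}\int_{|x_1|\geq2^l}S\,dx_1$, and summing the geometric series gives the bound.

Lemma 6(ii), applied to each pair, now gives

$$\mu_\gamma(Q_{j-1})\le\eta+C_{A,\eta}\,\mu_\gamma(Q_j)\qquad\text{for every }\eta>0.$$

By (12), $\mu_\gamma(Q_{k-1})\to0$ uniformly as $B\to\infty$. Descending through $j=k-1,\dots,1$ proves the same for $Q_0$. This establishes (13).

**Step 4: the contradiction.** By (11) and (13), there are $A,\delta>0$ such that

$$G=\{\lambda_1\geq1/A,\ \ A^{-1}\le\lambda_j/\lambda_1\le A\text{ for all }j<n\}$$

satisfies $\mu_\gamma(G)\geq2\delta$. For every $T\geq1$, the set $G_T=G\cap\{|x_1|\geq T\}$ then has measure at least $\delta$ when $\gamma$ is sufficiently close to $\gamma^*$.

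Choose $h\in\mathcal A_i$ with $o(h)\geq i$. Necessarily $i\geq2$ and $\deg h\geq2$. On $G$, each $|x_j|$ is comparable to $|x_1|\lambda_1^{j-1}$. Hence, on $G_T$,

$$\frac{|h|}{|x_i|}\geq\frac1C|x_1|^{\deg h-1}\lambda_1^{o(h)-i+1}\geq\frac TC\lambda_1.$$

The intersection of $G$ with an $i$-line has bounded measure with respect to $dx_i/|x_i|$. For $i=2$, this follows from the constraint on $\lambda_2/\lambda_1$. For $i\geq3$, it follows from the constraint on $\lambda_{i-1}/\lambda_1$.

Thus (10), with $\omega=1_G$, gives $\mu_\gamma(G_T)\le C/T$. For large $T$, this is a contradiction. ∎

### 6.5 A transport lemma

Both existence proofs use the same building blocks. Fix a compact set $\Theta$ of coefficient vectors with positive gains. For $M\geq1$, write $Q\xrightarrow{M}Q'$ if there is a $C^1$ pair $\zeta=(\rho,m)$ with $\rho\geq0$, with support in $[-M,M]^n$ and with $C^1$ norm at most $M$, such that

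$$L_\theta\zeta\geq1_Q-M1_{Q'}\qquad\text{for all }\theta\in\Theta.$$

We call $M$ the *cost* of the transport. If $Q\xrightarrow{M}Q'\xrightarrow{M'}Q''$ by pairs $\zeta$ and $\zeta'$, then $\zeta+M\zeta'$ transports $Q$ to $Q''$ at cost $2MM'$. Transports with the same target can be added, and their costs add.

**Lemma 7.** *Suppose that (V) holds. There is a constant $C$ such that, for $1\le k\le n$, $R\geq2$, every nonempty $Y\subseteq[-R,R]^{k-1}$ and every $\xi=(\xi_k,\dots,\xi_n)\in[-R,R]^{n-k+1}$,*

$$Y\times[-R,R]^{n-k+1}\xrightarrow{R^C}(Y\times\{\xi\})^{1/R}$$

*by a pair supported in $Y^{1/R}\times\mathbb R^{n-k+1}$. For $k=1$, the part of the cube where $x_1\geq\xi_1$ can be transported to the same target by a pair supported in $\{x_1\geq\xi_1-1/R\}$.*

**Proof.** We use downward induction on $k$.

For $k=n$, take $\rho=0$ and $m=\chi(x_1,\dots,x_{n-1})\varphi(x_n)$. Here $\chi\geq0$ equals one on $Y$ and is supported in $Y^{1/R}$. The compactly supported function $\varphi$ decreases only on $\{\xi_n\}^{1/R}$, and satisfies $g_n\varphi'\geq1$ on the rest of $[-R,R]$. Both functions can be chosen with polynomially bounded supports and $C^1$ norms.

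Let $k<n$. By symmetry, it suffices to treat the part where $x_k\geq\xi_k$. Take the weights supplied by (V), replace $r_1,\dots,r_k$ by zero, and normalize $r_{k+1}=1$. There is then a number $\sigma\in[0,1)$ such that all non-input terms in rows beyond $k$ have degree at most $\sigma$.

Let $H=R^{C_0}$, with $C_0$ large. By the induction hypothesis with parameter $H$, we first move $(x_{k+1},\dots,x_n)$ to within $1/H$ of $(-H,0,\dots,0)$. This enlarges the range of the first $k$ coordinates by at most $1/H$.

Next we move $x_k$. Cover $Y$ by the $1/H$-neighbourhoods of polynomially many of its points. For each such point $y$, define

$$\psi=\frac12-\frac{x_k}{8R}-\sum_{j<k}\big(2R(x_j-y_j)\big)^2-\Big(\frac{2(x_{k+1}+H)}H\Big)^2-\sum_{j>k+1}\Big(\frac{x_j}{H^{r_j}}\Big)^2.$$

Put $\rho=\chi(x_k)\psi_+^2$ and $m=0$. The cutoff $\chi$ equals one for $x_k\geq\xi_k-1/(4R)$ and zero for $x_k\le\xi_k-1/(2R)$.

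On the support of $\rho$, we have $\psi\le1$ and $x_{k+1}\le-H/2$. We also have $|x_j|\le4R$ for $j\le k$ and $|x_j|\le2H^{r_j}$ for $j>k$. Along $f_\theta(x,0)$, these bounds give

$$\dot\psi\geq\frac H{CR}-CR^{d+1}H^\sigma,\qquad|\nabla\cdot f_\theta|\le CR^dH^\sigma.$$

Since $\sigma<1$, a sufficiently large $C_0$ ensures $\nabla\cdot(\psi_+^2f_\theta)\geq8\psi_+$ there.

On the part of the current source set associated with $y$, we have $\chi=1$ and $\psi\geq1/8$, so $L_\theta\zeta\geq1$. The only negative contribution comes from $\chi'$. It is polynomially bounded and supported in

$$(Y\times\{\xi_k\})^{1/(2R)}\times[-H',H']^{n-k},\qquad H'=2H^{\max_jr_j}.$$

Sum over the points $y$. Then apply the induction hypothesis with parameter $H'$ to move the last coordinates to $(\xi_{k+1},\dots,\xi_n)$. The three transports compose at polynomial cost, and each satisfies the stated support conditions. ∎

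### 6.6 Proof of Theorem 3(a)

Let $q=x^\top Px$, with $(P,K_0)$ as in (4). For a sufficiently small $t_0>0$, the controller $K_0x$ gives $\dot q\le-q/C$ on $\{q\le3t_0\}$, for all $\theta\in\Sigma$.

By Lemma 7, there are pairs $\zeta_l$ that transport $[-2^l,2^l]^n$ to $\{0\}^{2^{-l}}$ at cost $2^{Cl}$. Choose $l_0$ such that these targets lie in $\{q<t_0\}$ for $l\geq l_0$. For large $s$, the series

$$\zeta'=(\rho',m')=\sum_{l\geq l_0}2^{-sl}\zeta_l$$

converges in $C^1$, and $\|x\|^d\|\zeta'\|$ is integrable. On $\{q\geq t_0\}$, it satisfies $L_\theta\zeta'\geq\|x\|^{-s}/C$.

Add the pair $(2t_0/q)^N(1,K_0x)$, with $N$ large. On $\{q\le3t_0\}$, its divergence is at least $(2t_0/q)^N$. This dominates $|L_\theta\zeta'|$ on $\{q\le t_0\}$. On $\{q\geq3t_0\}$, the modulus of its divergence is at most $CN(2t_0/q)^Nq^d$, which is dominated by $L_\theta\zeta'$.

The sum therefore has positive divergence away from the origin, and its density is at least $(2t_0/q)^N$. Its controller

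$$K=\frac{(2t_0)^NK_0x+q^Nm'}{(2t_0)^N+q^N\rho'}$$

is $C^1$ and vanishes at the origin. We have obtained a tame certificate. ∎

### 6.7 Proof of Theorem 2(a)

We construct a rational pair at infinity, extend it inward, and then establish the SOS constraint. Using the weights (5), put

$$\Delta_tx=(t^{r_j}x_j)_j,\qquad b_\infty=\sum_jx_j^{2p/r_j},\qquad\mathbb S=\{b_\infty=1\}.$$

A function $\varphi$ has *weight* $w$ if $\varphi(\Delta_tx)=t^w\varphi(x)$ for all real $t\neq0$. Let $L^0_\theta$ be obtained from $L_\theta$ by keeping only the links and the input term.

For a positive integer $s$, to be fixed below, call $(\rho,m)$ *homogeneous* if $\rho$ has weight $-2ps-\kappa$ and $m$ has weight $r_n-2ps$. Call a homogeneous pair *admissible* if it has the form $(a,c)/b_\infty^l$, with $a$ SOS and $c$ polynomial. Sums of admissible pairs are admissible. All inequalities below hold for every $\theta\in\Sigma$.

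**Step 1: directions with $x_1\neq0$.** For $0<\eta\le1/2$, let $\mathbb S_\eta=\mathbb S\cap\{x_1\geq\eta\}$. Since (O) implies (V), we can apply the last assertion of Lemma 7 to the chain systems defining $L^0_\theta$. Take $\xi=(\eta/2)e_1$ and $R$ large.

We obtain a pair $(\rho,m)$ with compact support in $\{x_1>0\}$ that transports $\Delta_{[1,2]}\mathbb S_\eta$ into $\Delta_{(0,1/2]}\mathbb S_{1/2}$. Let $M_\eta$ be its cost, and define

$$\zeta_\eta(x)=\int_0^\infty t^{2ps}\big(t^\kappa\rho,\ t^{-r_n}m\big)(\Delta_tx)\,\frac{dt}t.$$

By the chain rule,

$$L^0_\theta\zeta_\eta(x)=\int_0^\infty t^{2ps}\big(L^0_\theta(\rho,m)\big)(\Delta_tx)\,\frac{dt}t.$$

On $\mathbb S$, this is at least $(\log2)1_{\mathbb S_\eta}-M_\eta2^{-2ps}1_{\mathbb S_{1/2}}$.

Fix $s\geq n+d+1$ such that $M_{1/2}2^{-2ps}<\log2$. For any $\eta$, add a large multiple of $\zeta_{1/2}$ to $\zeta_\eta$. Extend the result to $x_1<0$ by making its first component even and its second component odd.

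This gives a homogeneous $C^1$ pair with nonnegative density that vanishes near $\mathbb S\cap\{x_1=0\}$. Its divergence $L^0_\theta$ is nonnegative on $\mathbb S$ and positive where $|x_1|\geq\eta$.

**Step 2: directions with $x_1=0$.** Let

$$T_j=\mathbb S\cap\{x_1=\dots=x_{j-1}=0\}.$$

For $j=n,\dots,2$, we construct an admissible pair whose divergence $L^0_\theta$ is positive on $T_j$. For $j=n$, take $(0,-x_nb_\infty^{-s})$.

Suppose that positivity holds on $T_{j+1}$. First add a large multiple of $(0,x_nx_j^{2p/r_j}b_\infty^{-s-1})$. This leaves the divergence unchanged on $T_{j+1}$ and makes it positive at $\pm e_j$.

For an even integer $w$ and large $l$, the function

$$q_w=b_\infty^{-l}\sum_{2r^\top\nu=w+2pl}x^{2\nu}$$

has weight $w$. It is positive off the coordinate axes, because every large integer is a nonnegative integer combination of any two distinct weights.

Put $q=q_{-2ps-\kappa}$ and $q'=q_{-r_{j-1}-r_j}$, and add the admissible pair

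$$\big(\delta q(1+\delta^{-2}x_{j-1}x_jq')^2,\ 0\big).$$

On $T_j$, its divergence is $2\delta^{-1}g_{j-1}x_j^2qq'+O(\delta)$. The leading term vanishes only within $T_{j+1}\cup\{\pm e_j\}$, where positivity already holds. By compactness, a small $\delta>0$ gives positivity on all of $T_j$.

**Step 3: approximation at infinity.** The pair from Step 2 has positive divergence on $\mathbb S\cap\{|x_1|\le\eta\}$ for some $\eta>0$. Adding a large multiple of the pair from Step 1 gives positivity on $\mathbb S$. It remains to approximate the latter pair by an admissible one.

Consider the map of weight zero

$$\iota(x)=b_\infty^{-1}\big(x_1^{2p},\ x_2x_1^{2p-r_2},\dots,\ x_nx_1^{2p-r_n}\big).$$

Let $\varphi$ be a $C^1$ function of integer weight $w$ that vanishes near $\mathbb S\cap\{x_1=0\}$. For large $l$, we can write

$$\varphi=x_1^{w+2pl}\,b_\infty^{-l}\,(\Xi\circ\iota).$$

Here $\Xi(y)=y_1^{-l}\varphi(1,y_2/y_1,\dots,y_n/y_1)$, cut off for small $y_1$, is a $C^1$ function on $\mathbb R^n$.

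Approximate $\Xi$ by a polynomial in the $C^1$ norm on a box containing $\iota(\mathbb S)$. For the density, $w$ is even and $\Xi\geq0$. In that case, use the square of a polynomial approximation to $\sqrt{\Xi+\delta}$, with $\delta$ small.

We obtain an admissible pair $(a_\infty,c_\infty)/b_\infty^l$ whose divergence $L^0_\theta$ is positive on $\mathbb S$.

**Step 4: extension inward.** We claim that for every $t_0>0$ there is a pair $\zeta'=(a',c')/b^{l'}$, with $a'$ SOS and $c'$ polynomial, such that

$$L_\theta\zeta'\geq b^{-s}/C,\qquad\|D\zeta'\|\le Cb^{-s},\qquad\|\zeta'\|\le Cb^{1-s}\qquad\text{on }\{b\geq t_0\}.\tag{14}$$

As $t\to\infty$, the polynomial $t^{-2p}b\circ\Delta_t$ converges to $b_\infty$. By (O), all terms omitted from $L^0_\theta$ have degree below $\kappa$. Rescaling to $\mathbb S$ therefore shows that $(a_\infty,c_\infty)/b^l$ satisfies (14) outside a compact set.

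Use Lemma 7 to transport a cube containing that set into $\{b<t_0\}$. Adding a large multiple $\zeta_c$ of the resulting compactly supported pair gives (14) on all of $\{b\geq t_0\}$.

On this set, the map $\iota'=(1/b,x/b)$ and its derivative are bounded. We can write $\zeta_c=b^{-s-d}(\Xi\circ\iota')$, where $\Xi(t,y)=t^{-s-d}\zeta_c(y/t)$, cut off for small $t$.

Approximate $\Xi$ as in Step 3, using a square for its first component. A $C^1$ error of size $\delta$ changes $D\zeta_c$ by at most $C\delta b^{-s}$. For small $\delta$, this proves the claim.

**Step 5: an SOS bound near the origin.** We use two elementary facts.

**(F1)** If a univariate polynomial $\omega$ is nonnegative on $[0,\infty)$, then $\omega(b)$ is SOS. Indeed, $\omega(t)=\sigma_0(t)+t\sigma_1(t)$ with $\sigma_0,\sigma_1$ SOS, and $b$ is SOS.

**(F2)** Every symmetric polynomial matrix $H$ satisfies $\pm H\preceq C(1+b^j)I$ for some $C$ and $j$. If all its monomials have degree at least three, then for every $\eta>0$ we have $\pm H\preceq(\eta b+C_\eta b^j)I$, with $j\geq2$.

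To verify (F2), split each monomial as $vv'$, taking $v$ linear in the second case. For a constant symmetric matrix $H_0$, the matrix $(\eta v^2+\eta^{-1}v'^2)\|H_0\|I\pm2vv'H_0$ is SOS. Then use $x^{2\nu}\preceq Cb^{|\nu|}$ and (F1).

Define $U$ by $\theta^\top U=-\nabla b^\top f_\theta(x,K_0x)$. Its lowest-order part is $U_2$. Hence (4) and (F2) give

$$\mathcal M(U)\succeq(2\delta b-C_1b^j)I$$

for some $\delta>0$ and $j\geq2$. Fix $t_0>0$ such that $C_1(3t_0)^{j-1}\le\delta$, and let

$$\zeta_\alpha=(2t_0/b)^\alpha(1,K_0x).$$

Then $b^{\alpha+1}D\zeta_\alpha=(2t_0)^\alpha(\alpha U+bW)$, where the polynomial vector $W$ does not depend on $\alpha$. By (F2), there is a $j'$ such that

$$\mathcal M(b^{\alpha+1}D\zeta_\alpha)\succeq(2t_0)^\alpha\big(\alpha(2\delta b-C_1b^j)-C(b+b^{j'})\big)I.\tag{15}$$

**Step 6: an SOS bound away from the origin.** Take $\zeta'$ from Step 4 for this $t_0$. We use the matrix Positivstellensatz of Scherer and Hol [16]: if polynomials $q_i$ generate an Archimedean quadratic module, then every symmetric polynomial matrix that is positive definite on $\{q_i\geq0\ \forall i\}$ equals $S_0+\sum_iq_iS_i$, with SOS matrices $S_i$. This also applies to a finitely generated real algebra, by writing its relations as pairs of opposite inequalities.

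Let $\mathcal R$ be the algebra spanned by the functions $x^\nu/b^k$ with $r^\top\nu\le2pk$. It is finitely generated by Gordan's lemma. By (14), the matrix

$$H=b^s\mathcal M(D\zeta')$$

is bounded at infinity, so its entries belong to $\mathcal R$. By (2), (14) and compactness, there is an $\epsilon>0$ with $H\geq2\epsilon I$ on $\{b\geq t_0\}$.

We check the hypotheses of the Positivstellensatz for the single constraint $1-t_0/b$. Put $y_0=1$ and $y_i=x_i^{p/r_i}$. The elements $y_i^2/b$ for $i\geq0$, and $1-y_i^2/b$ for $i\geq1$, are sums of squares in $\mathcal R$. The constraint bounds $y_0^2/b$. Moreover, the $p$th power of each spanning function is a product of factors $y_iy_{i'}/b$. All spanning functions are therefore bounded with respect to the quadratic module, which is thus Archimedean.

Next, let $\pi:\mathcal R\to\mathbb R$ be an algebra homomorphism with $\pi(1/b)\le1/t_0$. The matrix with entries $\pi(y_iy_{i'}/b)$ has rank at most one and a nonnegative diagonal. Since the exponents $p/r_i$ are odd, its entries can be written as $\xi_i^{p/r_i}\xi_{i'}^{p/r_{i'}}$, with real $\xi_0,\dots,\xi_n$ and $r_0=1$.

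Write $\xi=(\xi_1,\dots,\xi_n)$. Taking real $p$th roots gives

$$\pi(x^\nu/b^k)=\xi_0^{2pk-r^\top\nu}\xi^\nu.$$

If $\xi_0\neq0$, then $\pi$ is evaluation at the point $\Delta_{1/\xi_0}\xi$ of $\{b\geq t_0\}$. If $\xi_0=0$, then $b_\infty(\xi)=1$, and $\pi$ is the limit of the evaluations at $\Delta_t\xi$ as $t\to\infty$. In both cases, $\pi(H)\geq2\epsilon I$.

The Positivstellensatz therefore applies to $H-\epsilon I$. After clearing denominators, we obtain

$$b^k(H-\epsilon I)=S_0+(b-t_0)S_1$$

with polynomial SOS matrices $S_0$ and $S_1$.

By (F1), $b^i(b-t_0)\succeq-t_0^{i+1}$ for every integer $i\geq0$. Multiply the representation by $b^{i+1}$, where $i=\alpha-s-k$, and bound $S_1$ by (F2). After increasing $j'$ if necessary, this gives

$$\mathcal M(b^{\alpha+1}D\zeta')\succeq\big(\epsilon b^{\alpha+1-s}-Ct_0^\alpha(b+b^{j'})\big)I\tag{16}$$

for all large integers $\alpha$, with constants independent of $\alpha$.

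**Step 7: conclusion.** Let $\zeta=\zeta'+\zeta_\alpha$. Adding (15) and (16) yields $\mathcal M(b^{\alpha+1}D\zeta)\succeq\omega_\alpha(b)I$, where

$$\omega_\alpha(t)=\epsilon t^{\alpha+1-s}+(2t_0)^\alpha\big(\alpha(2\delta t-C_1t^j)-C(t+t^{j'})\big).$$

Let $\alpha$ be large. On $[0,3t_0]$, the expression multiplying $(2t_0)^\alpha$ is at least $t$. On $[3t_0,\infty)$, the first summand is at least twice the modulus of the second. Hence $\omega_\alpha(t)\geq\epsilon_\alpha t$ on $[0,\infty)$ for some $\epsilon_\alpha>0$, and (F1) gives

$$\mathcal M(b^{\alpha+1}D\zeta)\succeq\epsilon_\alpha bI.$$

The numerators of $\zeta$ are

$$a=(2t_0)^\alpha+a'b^{\alpha-l'},\qquad c=(2t_0)^\alpha K_0x+c'b^{\alpha-l'}.$$

Thus $a\succeq(2t_0)^\alpha$ and $c(0)=0$. Integrability follows from (14) and $s\geq n+d+1$. Since $b\succeq\|x\|^2/C$, multiplying $(a,c)$ by a large constant gives (3) with $\beta=\|x\|^2$. ∎

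## 7 Conclusion

For strict-feedback systems under Assumptions 1 and 2, the dictionary alone determines which densities can certify stabilization from noisy data. Rational certificates exist exactly under (O), and tame certificates exist exactly under (V). Certificates with faster decay always exist. Under (O), the SOS program of [1] is feasible with the denominator (6), and this conclusion does not need Assumption 2.

Within this class, the results solve Problems 1 and 2 for integer exponents in every dimension, and for all real exponents when $n\le3$. One case remains open: non-integer $\alpha$ when $n\geq4$ and (V) holds but (O) fails. Other directions are bounds on $\alpha$ in Theorem 2(a), criteria that exploit known coefficients beyond the first row, and conditions under which the resulting controller also passes the Lyapunov verification step of [1].
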